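\documentclass[12pt]{article}
\usepackage[vmargin=2.5cm,hmargin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
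\newcommand{\far}{\mathrm{far}}
\newcommand{\near}{\mathrm{near}}

\begin{document}

\title{A sharp stochastic Nehari theorem and the optimal regret\\
in zero-sum linear-quadratic differential games\\
with non-Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely a nonanticipative strategy can match the best reply to every control of the opponent in a zero-sum stochastic linear-quadratic game. The state is $n$-dimensional, the coefficients are bounded and random, the controls are unconstrained, and the minimizing player's cost is uniformly convex in his own control. Let $\rho$ be the optimal regret level, and let $h$ be the associated Hankel norm, taken over stopping times. For deterministic systems $\rho=h$, by the theorems of Nehari and Arveson. Our main result is that $h\leq\rho\leq C\log(n+1)\,h$ with an absolute constant $C$, and that the order $\log n$ cannot be improved. For a scalar state, $\rho=h$. In every dimension we characterize $\rho$ exactly by an obstacle problem for a matrix-valued stochastic Riccati equation. For each level above $\rho$, this gives a feedback strategy with an $n$-dimensional memory. A portfolio selection game illustrates the results.
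\end{abstract}

\section{Introduction}

In the formulation of zero-sum differential games due to Elliott and Kalton \cite{EK}, one player chooses a control and the other answers through a nonanticipative strategy. Fleming and Souganidis \cite{FS} and Buckdahn and Li \cite{BL} developed the stochastic theory. For linear-quadratic (LQ) games with deterministic coefficients, Yu \cite{Yu} constructed optimal control-strategy pairs from a Riccati equation, and Sun \cite{Sun} solved that equation under uniform convexity-concavity.

With random coefficients one meets a backward stochastic differential equation (BSDE), called the stochastic Riccati equation (SRE). For one player it was solved by Tang \cite{Tang03,Tang15} and, with indefinite weights, by Sun, Xiong and Yong \cite{SXY}. Regime switching and jumps are treated in \cite{WLXZ,DWXZ}. Zhang and Xu \cite{ZX} studied the game with a scalar state and non-Markovian regime switching, and Tang, Li and Xiong \cite{TLX} considered constrained games with jumps.

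A strategy that secures the value protects its owner against the worst opponent. One would like it to do well against all other opponents too. Lemma 3.8(a) of \cite{ZX} asserts the strongest property of this kind: that the Riccati feedback strategy is a best reply to every control. In general no strategy has this property, because a best reply uses a forecast of what the opponent will do later. Section \ref{sec:app} gives an example within the model of \cite{ZX}; it does not contradict the formula for the value obtained there. This leads to the question of the present paper. What is the least $\rho$ such that some strategy loses at most $\rho^2\|u_1\|^2$, relative to the best reply, against every control $u_1$?

For deterministic systems this is the regret-optimal control problem of Goel and Hassibi \cite{GH} and Sabag, Goel, Lale and Hassibi \cite{SGLH}. It amounts to finding the distance from an operator to the causal operators. By Nehari's theorem \cite{Nehari}, or Arveson's distance formula \cite{Arv75} in the time-varying case, that distance is a Hankel norm. Discrete-time systems with uncertain parameters were approached by sampling in \cite{MFDLF}. We know of no earlier solution for It\^o systems with random coefficients.

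The difficulty is that a strategy must be nonanticipative at every stopping time, and stopping times are not totally ordered. Arveson's formula needs a total order, and without one it can fail by an unbounded factor \cite{DP}.

We assume bounded coefficients and uniform convexity in the minimizing player's control. The controls are unconstrained. As in \cite{ZX}, the strategy observes the noise and the opponent's control up to the present. Let $n$ be the dimension of the state and $h$ the Hankel norm over stopping times. We prove the following.
\begin{enumerate}[(i)]
\item One always has
\[ h\leq\rho\leq C\log(n+1)\,h \]
(Theorem \ref{thm:upper}). The constant is absolute. It does not depend on the horizon, the size of the coefficients, the convexity constant, the number of regimes, or the dimensions of the noise and the controls.
\item For every $n$ there is a game with $\rho\geq C^{-1}\log(n+1)\,h>0$ (Theorem \ref{thm:lower}). For $n=1$, the setting of \cite{ZX}, the identity $\rho=h$ holds (Theorem \ref{thm:scalar}).
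\item In every dimension, $\rho<\gamma$ if and only if the minimizing player's SRE has a subsolution lying uniformly below an explicit obstacle. Each such subsolution yields a feedback strategy of level $\gamma$ (Theorem \ref{thm:riccati}).
\end{enumerate}

Several of our tools are borrowed. The reduction to a distance problem follows \cite{SGLH}. The trace duality is that of \cite{Arv84}, and Gaussian inputs are used to exclude nonlinear strategies as in robust team theory \cite{GBR}. Result (iii) is modeled on storage functions \cite{Willems} and on the deterministic constructions in \cite{Glover,GA}. A constant-coefficient Riccati inequality of the same type appears in stochastic balanced truncation \cite{BDR}. The lower bound rests on the unboundedness of triangular truncation \cite{KP}. A logarithmic dependence on the dimension is also known for the vector Carleson embedding \cite{NPTV}.

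The main new argument is the proof of (i). The Rademacher--Menshov method gives a bound that is logarithmic in the number of time steps, which is useless in continuous time. We replace time by an adapted hierarchy of partitions, whose depth is bounded in terms of $n$ by a log-determinant. Its phases are in the spirit of those used for paging algorithms \cite{ST}.

Section \ref{sec:form} states the problem. Section \ref{sec:sol} proves (iii), and Section \ref{sec:nehari} proves (i) and (ii). Section \ref{sec:app} treats a portfolio game, and Section \ref{sec:con} lists open questions.

\section{Problem Formulation}\label{sec:form}

Let $(\Omega,\cF,\{\cF_t\}_{0\leq t\leq T},\mathbb{P})$ satisfy the usual conditions and carry a $d$-dimensional $\cF_t$-Brownian motion $W$. In the model of \cite{ZX}, the filtration is generated by $W$ and an independent Markov chain $\alpha$, and the coefficients have the form $A(t,\omega,\alpha_t)$. We do not need this special structure.

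For $k=1,2$, let $\cU_k$ be the Hilbert space of square integrable, progressively measurable $\R^{m_k}$-valued processes. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\dd t\otimes\dd\mathbb{P})$ inner products and norms, and also $\|\cdot\|$ for operator norms. Euclidean and Frobenius norms are written $|\cdot|$. The notation $Y\gg0$ means $Y\geq\varepsilon I$ for a constant $\varepsilon>0$. The letter $c$ denotes positive constants that may depend on the data.

The state $X$ takes values in $\R^n$ and solves
\begin{equation}\label{state}
\dd X=(AX+Bu)\dd t+\sum_{j=1}^d(C_jX+D_ju)\dd W_j,\qquad X(0)=x,
\end{equation}
where $u=(u_1^\top,u_2^\top)^\top$, $B=(B_1,B_2)$ and $D_j=(D_{1j},D_{2j})$. Player 1 maximizes and Player 2 minimizes
\begin{equation}\label{cost}
\begin{gathered}
J_x(u_1,u_2)=\E\Big[\int_0^T\ell(X,u_1,u_2)\dd t+X(T)^\top GX(T)\Big],\\
\ell(X,u_1,u_2)=X^\top KX+2u^\top SX+u^\top Ru.
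\end{gathered}
\end{equation}
Subscripts $1,2$ denote the blocks belonging to the two players. The next two assumptions are in force throughout.

\begin{assumption}\label{a1}
The processes $A,B,C_j,D_j,K,S,R$ are bounded and progressively measurable, $G$ is bounded and $\cF_T$-measurable, and $K,R,G$ are symmetric.
\end{assumption}

\begin{assumption}\label{a2}
There is $\delta>0$ such that $J_0(0,u_2)\geq\delta\|u_2\|^2$ for all $u_2\in\cU_2$.
\end{assumption}

No concavity in $u_1$ and no nondegeneracy of the diffusion is required. Strategies are those of \cite{BL,ZX}. They need not be linear, continuous or measurable.

\begin{definition}
A strategy is a map $\beta:\cU_1\to\cU_2$ such that, for every stopping time $\tau\leq T$, $u_1=u_1'$ on $[0,\tau]$ implies $\beta(u_1)=\beta(u_1')$ on $[0,\tau]$.
\end{definition}

By Assumption \ref{a2}, each $u_1$ has a unique best reply. Let $u_2^0$ be the best reply to $u_1=0$, and put
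\[ \Reg(u_1,u_2)=J_x(u_1,u_2)-\min_{u_2'\in\cU_2}J_x(u_1,u_2'). \]

\begin{definition}
A strategy $\beta$ has level $\gamma\geq0$ if $\Reg(u_1,\beta(u_1))\leq\gamma^2\|u_1\|^2$ for all $u_1\in\cU_1$. The optimal regret level $\rho$ is the infimum of the levels of all strategies.

The Hankel norm $h$ is the least $\gamma\geq0$ with the following property. For every stopping time $\tau\leq T$ and every $u_1$ vanishing on $[0,\tau]$, there is $u_2$ with $u_2=u_2^0$ on $[0,\tau]$ and $\Reg(u_1,u_2)\leq\gamma^2\|u_1\|^2$.
\end{definition}

Thus $h$ measures the cost of a single surprise: Player 1 stays idle until $\tau$ and then discloses his whole plan. By \eqref{rhoh} below, $h^2$ is the value of a one-player problem of control and stopping.

\section{Solution to the regret problem for the LQ game \eqref{state}--\eqref{cost}}\label{sec:sol}

\subsection{The Riccati and Lyapunov equations}

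A bounded c\`adl\`ag symmetric matrix semimartingale decomposes as
$\dd Y=\dd V+\sum_j\Lambda_j\dd W_j+\dd N$.
Here $V$ is predictable and of finite variation, and $N$ is a local martingale orthogonal to $W$. In the model of \cite{ZX}, $N$ carries the jumps of the regime. We call $\dd V$ the drift. Set
\begin{gather*}
\hK=K+YA+A^\top Y+\sum_j\big(C_j^\top YC_j+\Lambda_jC_j+C_j^\top\Lambda_j\big),\\
\hC=S+B^\top Y+\sum_jD_j^\top(YC_j+\Lambda_j),\qquad \hR=R+\sum_jD_j^\top YD_j.
\end{gather*}
Suppose $X$ solves \eqref{state} with an additional term $f\dd t$. By It\^o's formula, the drift of $X^\top YX+\int\ell\dd t$ is
\begin{equation}\label{ito}
X^\top\dd V\,X+\big[X^\top\hK X+2u^\top\hC X+u^\top\hR u+2f^\top YX\big]\dd t .
\end{equation}

\begin{definition}
Such a process $Y$ is a subsolution of the SRE if $\hR_{22}\gg0$ and
\begin{equation}\label{sre}
\dd Y=-\big[\hK-\hC_2^\top\hR_{22}^{-1}\hC_2\big]\dd t+\dd Z+\sum_j\Lambda_j\dd W_j+\dd N,
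\end{equation}
where $Z$ is predictable and nondecreasing in the order of symmetric matrices. It is a solution if, in addition, $\dd Z=0$ and $Y(T)=G$.
\end{definition}

\begin{lemma}\label{lem:reg}
Let $\eta\geq0$, and let $Y_t$, $t\in[0,T]$, be uniformly bounded symmetric $\cF_t$-measurable matrices. Suppose that
\begin{equation}\label{sub}
\E[X(s)^\top Y_sX(s)]\leq\E\Big[X(t)^\top Y_tX(t)+\int_s^t\big(\ell(X,0,u_2)-\eta|u_2|^2\big)\dd r\Big]
\end{equation}
for all $s\leq t$, all $u_2\in\cU_2$ and all states with $u_1=0$ started from $X(s)\in L^2(\cF_s;\R^n)$. Let $Y(t)$ be the right limit of this family along the rationals, with $Y(T)=Y_T$. Then $Y$ is a bounded semimartingale with $\hR_{22}\geq\eta I$. It is a subsolution whenever $\hR_{22}\gg0$.
\end{lemma}

\begin{proof}
For a constant rational matrix $\theta$, let $\Psi$ be the fundamental matrix of \eqref{state} with $u_1=0$ and $u_2=\theta X$. It is continuous and invertible. Apply \eqref{sub} with $X(s)=1_E\Psi(s)y$, where $E\in\cF_s$ and $y\in\R^n$. It follows that $X^\top Y_tX+\int_0^t(\ell-\eta|u_2|^2)$ is a submartingale along $X=\Psi y$. Its right limits therefore exist and form a c\`adl\`ag submartingale. By polarization, $Y$ exists and is a semimartingale. Now \eqref{ito} gives
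\[ \dd V+\big[\hK+\theta^\top\hC_2+\hC_2^\top\theta+\theta^\top(\hR_{22}-\eta I)\theta\big]\dd t\geq0 . \]
So the singular part of $\dd V$ is nonnegative, and the inequality between densities holds almost everywhere for all real $\theta$ at once. Large $\theta$ gives $\hR_{22}\geq\eta I$. The choice $\theta=-\hR_{22}^{-1}\hC_2$ gives $\dd Z\geq0$.
\end{proof}

Call a functional $q$ on $L^2(\cF_t;\R^n)$ \emph{local} if $q(\zeta)=q(1_E\zeta)+q(1_{E^c}\zeta)$ for all $E\in\cF_t$. A bounded local quadratic form equals $\E[\zeta^\top Y\zeta]$ for a symmetric $\cF_t$-measurable $Y$ with the same bound, because its operator commutes with every $1_E$.

The next lemma is essentially known \cite{Tang15,SXY,WLXZ,DWXZ}. We prove it because our filtration is arbitrary.

\begin{lemma}\label{lem:P}
The SRE has a solution $P$ with the following properties.
\begin{enumerate}[(a)]
\item Let $\Theta=-\hR_{22}^{-1}\hC_2$, and let $\Phi$ be the fundamental matrix of \eqref{state} with $u_1=0$ and $u_2=\Theta X$. Then $\|\Theta\Phi\|<\infty$.
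\item $\E\int_0^T|\Lambda|^2|X|^2\dd t\leq c\,\E\sup_t|X|^2$ for every continuous adapted $X$.
\item For some $\eta>0$ there is a bounded family $P^\eta_t$ satisfying \eqref{sub} whose right limit obeys $P-P^\eta\gg0$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u_1=0$ and replace $R_{22},G$ by $R_{22}-\eta I$, $G-\eta I$. For small $\eta\geq0$ the cost on $[t,T]$ is uniformly convex, uniformly in $t$, as one sees by extending controls by zero. Its minimum is a bounded local quadratic form $\E[\zeta^\top P_t^\eta\zeta]$ in the initial state $\zeta$. Concatenating controls gives \eqref{sub}. Gronwall's inequality gives $\E|\zeta|^2\leq c(\E|X(T)|^2+\|u_2\|^2)$, so $P_t^\eta\leq P_t^0-(\eta/c)I$.

Let $P$ be the right limit of $P^0_t$. Then (c) holds, and $\hR_{22}(P)\geq\hR_{22}(P^\eta)\geq\eta I$. Thus $P$ is a subsolution with $P(T)=G$.

Along the optimal pair from $(0,x)$, the submartingale $X^\top PX+\int\ell\dd t$ has constant mean. Its drift
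\[ X^\top\dd Z\,X+(u_2-\Theta X)^\top\hR_{22}(u_2-\Theta X)\dd t \]
must vanish. Hence $X=\Phi x$ and $u_2=\Theta\Phi x$, which proves (a). Since $x$ is arbitrary and $\Phi$ is invertible, $\dd Z=0$.

For (b), choose $c_1$ with $P+c_1I\geq0$ and apply It\^o's formula to $|P+c_1I|^2$. The term $\hC_2^\top\hR_{22}^{-1}\hC_2$ contributes nonnegatively, and $|\hK|\leq c(1+|\Lambda|)$. After localization we get $\E[\int_\tau^T|\Lambda|^2\dd t\mid\cF_\tau]\leq c$ for all stopping times $\tau$. Apply this at the first time $|X|^2$ exceeds $\lambda$, and integrate over $\lambda>0$.
\end{proof}

From now on, $\hC$ and $\hR$ are evaluated at $P$. Put
\begin{gather*}
L=\hC_1+\hR_{12}\Theta,\qquad \bar A=A+B_2\Theta,\qquad \bar C_j=C_j+D_{2j}\Theta,\\
\bar B=B_2\hR_{22}^{-1/2},\qquad \bar D_j=D_{2j}\hR_{22}^{-1/2}.
\end{gather*}
For a pair of controls, define
\begin{equation}\label{w}
w=\hR_{22}^{-1/2}\big(\hR_{22}u_2+\hR_{21}u_1+\hC_2X\big).
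\end{equation}
By Lemma \ref{lem:P}(b), $w$ and $LX$ are square integrable. So \eqref{ito} and dominated convergence give, for any state started at time $s$ in $L^2$,
\begin{equation}\label{square}
\E\Big[X^\top PX\Big|_s^t+\int_s^t\ell\dd r\Big]
=\E\int_s^t\Big(|w|^2+2u_1^\top LX+u_1^\top\big(\hR_{11}-\hR_{12}\hR_{22}^{-1}\hR_{21}\big)u_1\Big)\dd r .
\end{equation}
When $u_1=0$ and $w=v$, the state solves the closed-loop system
\begin{equation}\label{xi}
\dd\xi=(\bar A\xi+\bar Bv)\dd t+\sum_j(\bar C_j\xi+\bar D_jv)\dd W_j .
\end{equation}
Its coefficients are pathwise square integrable, so it has a unique continuous solution for every input $v$ and initial value. Define, in its c\`adl\`ag version,
\[ M(t)=\Phi(t)^{-\top}\,\E\Big[\int_t^T\Phi^\top L^\top L\Phi\dd s\,\Big|\,\cF_t\Big]\Phi(t)^{-1}. \]
If $\xi$ solves \eqref{xi} with zero input after a stopping time $\tau$, then
\begin{equation}\label{gram}
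\E\Big[\int_\tau^T|L\xi|^2\dd t\,\Big|\,\cF_\tau\Big]=|M^{1/2}\xi|^2(\tau).
\end{equation}
By It\^o's formula, $M$ solves the Lyapunov BSDE
\begin{equation}\label{lyap}
\dd M=-\Big[M\bar A+\bar A^\top M+\sum_j\big(\bar C_j^\top M\bar C_j+\Gamma_j\bar C_j+\bar C_j^\top\Gamma_j\big)+L^\top L\Big]\dd t+\sum_j\Gamma_j\dd W_j+\dd N',
\end{equation}
with $M(T)=0$ and $N'$ orthogonal to $W$.

\subsection{Reduction to a distance problem}

Let $\cK v=L\xi$, where $\xi$ solves \eqref{xi} with $\xi(0)=0$.

\begin{lemma}\label{lem:red}
If $\xi$ solves \eqref{xi} on $[t,T]$ with $\xi(t)=\zeta\in L^2(\cF_t;\R^n)$ and $v\in\cU_2$, then
\begin{equation}\label{stab}
\E\sup|\xi|^2+\|\Theta\xi\|^2+\|L\xi\|^2\leq c\big(\E|\zeta|^2+\|v\|^2\big).
\end{equation}
In particular, $M$ and $\cK:\cU_2\to\cU_1$ are bounded. Moreover, $\Reg(u_1,u_2)=\|w+\cK^*u_1\|^2$, and
\begin{equation}\label{rhoh}
\begin{gathered}
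\rho=\inf\big\{\gamma:\ \text{some strategy $\beta$ has }\|\beta(u)+\cK^*u\|\leq\gamma\|u\|\text{ for all }u\in\cU_1\big\},\\
h^2=\sup_\tau\big\|1_{(\tau,T]}\cK1_{[0,\tau]}\big\|^2=\sup_{\tau}\ \sup_{\|v\|\leq1,\ \xi(0)=0}\E|M^{1/2}\xi|^2(\tau).
\end{gathered}
\end{equation}
Consequently $h\leq\rho$, and neither number depends on $x$.
\end{lemma}

\begin{proof}
Let $x=0$ and $u_1=0$. The map $u_2\mapsto w$ is bounded and linear, and $\|w\|^2=J_0(0,u_2)\geq\delta\|u_2\|^2$ by \eqref{square}. So its range is closed. Given $v$, let $\tau_k$ be the first time that $\int_0^t|\Theta\xi|^2\dd s+|\Phi^{-1}\xi|(t)$ reaches $k$. By Lemma \ref{lem:P}(a), the input $v1_{[0,\tau_k]}$ produces a square integrable control. Hence the map is onto, and \eqref{stab} follows for $\zeta=0$.

Next let $v=0$, and suppose that $\Phi(t)^{-1}\zeta$ is bounded. The control $\Theta\xi$ is then square integrable, and its cost is $\E[\zeta^\top P(t)\zeta]$. Uniform convexity gives $\|\Theta\xi\|^2\leq c\E|\zeta|^2$. Truncation and linearity now give \eqref{stab} in general.

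For fixed $x$ and $u_1$, the map $u_2\mapsto w$ is therefore an affine bijection of $\cU_2$. The state is the state for $w=0$ plus the solution of \eqref{xi} with input $w$ and $\xi(0)=0$. By \eqref{square}, $J_x$ equals $\|w\|^2+2\langle\cK w,u_1\rangle$ plus a term independent of $w$. This gives the formula for $\Reg$.

By pathwise uniqueness, $(u_1,u_2)$ and $(u_1,w)$ determine each other on every $[0,\tau]$. So strategies for $u_2$ correspond to strategies for $w$. Also, $u_2^0$ corresponds to $w=0$. Together with \eqref{gram}, this proves \eqref{rhoh}. Finally, a strategy as in \eqref{rhoh} has $\beta(0)=0$. Thus $\beta(u)$ vanishes on $[0,\tau]$ when $u$ does, and $h\leq\rho$.
\end{proof}

For a Euclidean space $H$, we let \eqref{xi} and $\cK$ act componentwise on $\cU_2\otimes H$. Take stopping times $\tau_1,\dots,\tau_p$, processes $v^i=v^i1_{[0,\tau_i]}\in\cU_2$ and $u^i=u^i1_{(\tau_i,T]}\in\cU_1$, and a positive definite $p\times p$ matrix $\Sigma$. With $e_i$ the standard basis of $\R^p$, we call
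\begin{equation}\label{test}
a=\sum_iv^i\otimes\Sigma^{1/2}e_i,\qquad b=\sum_iu^i\otimes\Sigma^{-1/2}e_i
\end{equation}
a \emph{test pair}. Note that $\langle\cK a,b\rangle=\sum_i\langle\cK v^i,u^i\rangle$.

\begin{lemma}\label{lem:dual}
The number $\rho$ is the least constant such that $\langle\cK a,b\rangle\leq\rho\|a\|\|b\|$ for all test pairs. There is a bounded linear strategy $\beta$ with $\|\beta+\cK^*\|=\rho$.
\end{lemma}

\begin{proof}
Denote the least constant by $\rho_*$.

\textbf{Step 1.} Let $\beta$ and $\gamma$ be as in \eqref{rhoh}. For $g\in\R^p$ put $u_g=\sum g_iu^i$, $v_g=\sum(\Sigma g)_iv^i$ and $\psi_i(g)=\langle\beta(u_g),v^i\rangle$. Then
\begin{equation}\label{gauss}
\langle\cK v_g,u_g\rangle+\sum_i(\Sigma g)_i\psi_i(g)\leq\gamma\|u_g\|\|v_g\|.
\end{equation}
The function $\psi_i$ has linear growth. It does not depend on $g_i$, since $\beta$ is nonanticipative at $\tau_i$. Let $\varphi$ be the centered Gaussian density with covariance $\Sigma^{-1}$, so that $(\Sigma g)_i\varphi=-\partial_i\varphi$. For $s>0$,
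\[ \sum_{g\in s\mathbb{Z}^p}\psi_i(g)\big[\varphi(g+se_i)-\varphi(g)\big]=0 . \]
Taylor's formula then gives $s^p\sum_g\psi_i\,\partial_i\varphi=O(s)$. Multiply \eqref{gauss} by $s^p\varphi(g)$, sum over $s\mathbb{Z}^p$, use the Cauchy--Schwarz inequality, and let $s\to0$. The result is $\langle\cK a,b\rangle\leq\gamma\|a\|\|b\|$. Hence $\rho_*\leq\rho$.

\textbf{Step 2.} Regard $\mathcal{S}=\sum v^i\otimes u^i$ as a finite rank operator with trace norm $\|\mathcal{S}\|_1$. We claim that $\inf_\Sigma\|a\|\|b\|\leq\|\mathcal{S}\|_1$. If both families are linearly independent, the singular value decomposition of $\mathcal{S}$ arises from them by an invertible matrix $O$ and by $O^{-\top}$. Then $\Sigma=OO^\top$ gives equality. In general, replace $v^i,u^i$ by $v^i\oplus se_i$, $u^i\oplus se_i$ and let $s\to0$.

So the functional $\mathcal{S}\mapsto\sum\langle\cK v^i,u^i\rangle$ has norm at most $\rho_*$ on the linear space of these operators. By the Hahn--Banach theorem, it is represented there by an operator $\cK'$ with $\|\cK'\|\leq\rho_*$. Put $\beta=(\cK'-\cK)^*$. Then $1_{[0,\tau]}\beta1_{(\tau,T]}=0$ for every $\tau$. Thus $\beta$ is a linear strategy with $\|\beta+\cK^*\|\leq\rho_*$.
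\end{proof}

Every linear strategy satisfies
\begin{equation}\label{local}
\beta(1_Eu)=1_E\,\beta u\qquad\text{if $E\in\cF_t$ and $u$ vanishes on $[0,t]$.}
\end{equation}
Indeed, the stopping time $t1_E+T1_{E^c}$ shows that $\beta(1_Eu)$ vanishes on $E^c$, and the same holds with $E$ and $E^c$ exchanged.

\subsection{The obstacle problem and the feedback strategy}

\begin{lemma}\label{lem:storage}
Let $0<\gamma'<\gamma$. Let $\Pi_t\geq\gamma'^{-2}M(t)$ be uniformly bounded symmetric $\cF_t$-measurable matrices such that
\begin{equation}\label{diss}
\E[\xi(t)^\top\Pi_t\xi(t)]\leq\E[\xi(s)^\top\Pi_s\xi(s)]+\E\int_s^t|v|^2\dd r
\end{equation}
for all $s\leq t$ and all solutions of \eqref{xi} with $\xi(s)\in L^2(\cF_s;\R^n)$ and $v\in\cU_2$. Then the SRE has a subsolution $Y$ with $P-\gamma^{-2}M-Y\gg0$ on $[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{square}, the family $P(t)-\Pi_t$ satisfies \eqref{sub} with $\eta=0$. Let $\lambda=\gamma'^2/\gamma^2$, and take $P^\eta_t$ from Lemma \ref{lem:P}(c). Then $Y_t=\lambda(P(t)-\Pi_t)+(1-\lambda)P^\eta_t$ satisfies \eqref{sub} with the constant $(1-\lambda)\eta>0$. By Lemma \ref{lem:reg}, its right limit is a subsolution. It obeys $Y\leq P-\gamma^{-2}M-(1-\lambda)(P-P^\eta)$.
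\end{proof}

\begin{theorem}[Solution of the regret problem]\label{thm:riccati}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent for $\gamma>0$.
\begin{enumerate}[(a)]
\item $\rho<\gamma$.
\item The SRE \eqref{sre} has a subsolution $Y$ with $Q:=P-\gamma^{-2}M-Y\gg0$ on $[0,T]$.
\end{enumerate}
Given such a $Y$, put $F=B_2^\top M+\sum_jD_{2j}^\top(M\bar C_j+\Gamma_j)$. Then
\begin{equation}\label{strategy}
\left\{
\begin{aligned}
u_2&=-\hR_{22}^{-1}\big[\hR_{21}u_1+\hC_2X+\gamma^{-2}Fz\big],\\
\dd z&=\big[\bar Az+Q^{-1}L^\top(u_1-\gamma^{-2}Lz)\big]\dd t+\sum_j\bar C_jz\dd W_j,\qquad z(0)=0,
\end{aligned}
\right.
\end{equation}
defines a strategy of level $\gamma$ for every initial state $x$.
\end{theorem}

\begin{proof}
\textbf{Step 1: (a) implies (b).} Take $\beta$ from Lemma \ref{lem:dual} and $\rho<\gamma'<\gamma$. For $\zeta\in L^2(\cF_t;\R^n)$, let
\[ q_t(\zeta)=\sup_{u,v}\big\{2\langle L\xi,u\rangle+2\langle\beta u,v\rangle-\|v\|^2-\gamma'^2\|u\|^2\big\}. \]
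Here $u\in\cU_1$ and $v\in\cU_2$ vanish on $[0,t]$, and $\xi$ solves \eqref{xi} from $\xi(t)=\zeta$. For $\zeta=0$, the expression in braces is at most $-(1-\rho/\gamma')(\|v\|^2+\gamma'^2\|u\|^2)$. By \eqref{stab}, $q_t$ is therefore a quadratic form, bounded uniformly in $t$. It is local by \eqref{local}. So $q_t(\zeta)=\E[\zeta^\top\Pi_t\zeta]$.

The choice $v=0$, $u=\gamma'^{-2}L\xi$ gives $\Pi_t\geq\gamma'^{-2}M(t)$. To get \eqref{diss}, restrict the supremum defining $q_s$ to $u=0$ and a given $v$ on $(s,t]$, and note that $\beta u=0$ there. Lemma \ref{lem:storage} now gives (b).

\textbf{Step 2: verification.} Assume (b), fix $u_1$, and write $g=\gamma^{-2}$. The equation for $z$ is linear, with pathwise integrable drift coefficients and pathwise square integrable diffusion coefficients. It has a unique solution, which depends nonanticipatively on $u_1$. In the variable \eqref{w}, the feedback \eqref{strategy} reads $w=-g\hR_{22}^{-1/2}Fz$.

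Let $\xi$ solve \eqref{xi} with $\xi(0)=0$ and an arbitrary $v\in\cU_2$. The difference $y=\xi-z$ solves \eqref{xi} with the additional drift $f=-Q^{-1}L^\top(u_1-gLz)$. Apply \eqref{ito} to $P$ and to $Y$. The drift of $y^\top(P-Y)y$ is at most
\[ \big[|v|^2+2f^\top(P-Y)y\big]\dd t. \]
By \eqref{lyap}, the drift of $y^\top My$ is
\[ \Big[-|Ly|^2+2v^\top\hR_{22}^{-1/2}Fy+\sum_j|M^{1/2}\bar D_jv|^2+2f^\top My\Big]\dd t . \]
The same formula holds for $\xi$, with $f=0$. Hence $U=g\,\xi^\top M\xi+y^\top Qy$ has drift at most $\dd t$ times
\begin{align*}
&|v|^2-2v^\top w-g|L\xi|^2+g|Ly|^2-2(u_1-gLz)^\top Ly\\
&\qquad=|v|^2-2v^\top w-2u_1^\top L\xi+\gamma^2|u_1|^2-|\gamma u_1-\gamma^{-1}Lz|^2 .
\end{align*}

Let $\tau_k$ be the first time that $\int_0^t|w|^2\dd s$ reaches $k$, and choose $v=1_{[0,\tau_k]}(w+\cK^*u_1)$. Drop the last square, and use $U\geq0=U(0)$. Localization and dominated convergence give
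\[ \|v\|^2=2\langle v,w+\cK^*u_1\rangle-\|v\|^2\leq\gamma^2\|u_1\|^2 . \]
Letting $k\to\infty$, we obtain $w\in\cU_2$ and $\|w+\cK^*u_1\|\leq\gamma\|u_1\|$. By Lemma \ref{lem:red}, \eqref{strategy} is a strategy of level $\gamma$. Since $M$ is bounded, (b) remains true for a slightly smaller $\gamma$. This proves (a).
\end{proof}

\section{The stochastic Nehari theorem}\label{sec:nehari}

\subsection{Scalar state}

\begin{theorem}\label{thm:scalar}
Under Assumptions \ref{a1} and \ref{a2}, $\rho=h$ if $n=1$.
\end{theorem}

\begin{proof}
Let $\gamma'>h$. For $\xi$ started from $\xi(t)=\zeta$, define
\[ q_t(\zeta)=\sup_{\tau\geq t,\ v}\E\Big[\gamma'^{-2}M(\tau)\xi(\tau)^2-\int_t^\tau|v|^2\dd s\Big]. \]
By \eqref{gram} and \eqref{rhoh},
\[ \big(\E[M(\tau)\xi(\tau)^2]\big)^{1/2}\leq\big(\E[M(t)\zeta^2]\big)^{1/2}+h\|v1_{(t,\tau]}\|. \]
Therefore
\[ \gamma'^{-2}\E[M(t)\zeta^2]\leq q_t(\zeta)\leq(\gamma'^2-h^2)^{-1}\E[M(t)\zeta^2]. \]
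The functional $q_t$ is convex, and so it is continuous. It is local, by pasting pairs $(\tau,v)$, and $q_t(\lambda\zeta)=\lambda^2q_t(\zeta)$ for real $\lambda$. Thus $E\mapsto q_t(1_E)$ is a measure with a bounded density $\Pi_t$. Because $n=1$, we get $q_t(\zeta)=\E[\Pi_t\zeta^2]$ for simple $\zeta$, and then for all $\zeta$. Concatenation gives \eqref{diss}. Lemma \ref{lem:storage} and Theorem \ref{thm:riccati} yield $\rho\leq\gamma'$.
\end{proof}

\subsection{The logarithmic upper bound}

In this subsection, sans-serif letters denote linear maps of the auxiliary factor $H$. Projections are orthogonal, and $\sE^\perp=I-\sE$. The bound $\|1_{(\tau,T]}\cK1_{[0,\tau]}\|\leq h$ and the identity \eqref{gram} remain valid on $\cU_2\otimes H$. We shall often use the following consequence of pathwise uniqueness.
\begin{itemize}
\item[(L)] If $\xi$ solves \eqref{xi} with input $a$, and $\sD$ is bounded and $\cF_\sigma$-measurable, then $\sD\xi$ solves \eqref{xi} after $\sigma$ with input $\sD a$. In particular, $\cK(\sD a)=\sD\cK a$ if $a$ vanishes on $[0,\sigma]$.
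\end{itemize}

Given stopping times $0=\sigma_0\leq\dots\leq\sigma_{p+1}=T$, we call $(\sigma_k,\sigma_{k+1}]$ \emph{period} $k$. A sequence indexed by $k=0,\dots,p$ is \emph{adapted} if its $k$th term is $\cF_{\sigma_k}$-measurable. An adapted sequence of matrices is identified with the operator that applies its $k$th term during period $k$.

A \emph{frame} consists of such stopping times, a Euclidean space $H$, deterministic projections $0=\sB_0\leq\dots\leq\sB_{p+1}=I$, and adapted projections $0=\sE_0\leq\dots\leq\sE_p$ with
\begin{equation}\label{frame}
\sE_k\leq\sB_k,\qquad\operatorname{rank}(\sB_k-\sE_k)\leq n.
\end{equation}
One may think of $\sB_k$ as the directions created before period $k$, and of $\sE_k$ as those already discarded. At most $n$ directions are carried from one period to the next. The operator of the frame is
\[ \cT=\sE\,\cK\,\sE^\perp\sB^+,\qquad\text{where }\sB^+_k=\sB_{k+1}. \]
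The next lemma is the only place where the dimension of the state enters.

\begin{lemma}\label{lem:frame}
$\rho$ is at most the supremum of $\|\cT\|$ over all frames.
\end{lemma}

\begin{proof}
Take a test pair \eqref{test}, and let $\sigma_1\leq\dots\leq\sigma_p$ be the order statistics of the $\tau_i$. Put $\sF_0=0$. For $k\geq1$, let $\sF_k$ project onto the span of $\{\Sigma^{-1/2}e_i:\tau_i\leq\sigma_k\}$. Then $\sF a=0$ and $\sF b=b$, so $\langle\cK a,b\rangle\leq\|\sF\cK a\|\|b\|$. Let $\xi$ be the state with input $a$ and $\xi(0)=0$. By (L) and \eqref{gram},
\begin{equation}\label{reward}
\|\sF\cK a\|^2=\sum_{k=1}^p\E\big|M^{1/2}(\sF_k-\sF_{k-1})\xi\big|^2(\sigma_k).
\end{equation}

Let $\sR_k\leq\sF_k^\perp$ be the smallest projection of $\R^p$ that fixes $\sF_k^\perp\xi(\sigma_k)\in\R^n\otimes\R^p$. It is $\cF_{\sigma_k}$-measurable and has rank at most $n$. Let $H$ be the sum of $p+1$ copies of $\R^p$, with inclusions $\iota_0,\dots,\iota_p$. Let $\sB_k$ project onto the first $k$ copies. Put $\sJ_0=\iota_0$, $\sE_0=0$, and
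\[ \sJ_k=\sJ_{k-1}\sR_k+\iota_k\sR_k^\perp,\qquad \sE_k=\sB_k-\sJ_{k-1}\sR_k\sJ_{k-1}^\top . \]
Each $\sJ_k$ is an isometry into the range of $\sB_{k+1}-\sE_k$. It follows that $\sE_k^\perp\leq\sE_{k-1}^\perp$, so we have a frame.

Let $\xi'$ be the state with input $a'=\sJ a$ and $\xi'(0)=0$. We claim that $\sE_k^\perp\xi'=\sJ_k\sF_k^\perp\xi$ on $[\sigma_k,\sigma_{k+1}]$. This is clear for $k=0$. If it holds for $k-1$, then at time $\sigma_k$
\[ \sE_k^\perp\xi'=\sE_k^\perp\sJ_{k-1}\sF_{k-1}^\perp\xi=\sJ_{k-1}\sR_k\xi=\sJ_{k-1}\sF_k^\perp\xi=\sJ_k\sF_k^\perp\xi . \]
By (L), the claim extends over period $k$. The same computation shows that $(\sE_k-\sE_{k-1})\xi'=\sJ_{k-1}(\sF_k-\sF_{k-1})\xi$ at $\sigma_k$. Formula \eqref{reward} also holds for $(\sE,a')$. Hence $\|\sF\cK a\|=\|\cT a'\|\leq\|\cT\|\|a\|$, and Lemma \ref{lem:dual} finishes the proof.
\end{proof}

We need the Rademacher--Menshov argument in the following form.

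\begin{lemma}\label{lem:RM}
Let $\mathcal{A}$ be a bounded operator, and let $(p_k)_{k=1}^\nu$ and $(q_i)_{i=1}^\nu$ be two families of mutually orthogonal projections. If $\|(\sum_{k\leq m}p_k)\mathcal{A}(\sum_{i>m}q_i)\|\leq\kappa$ for all $m$, then $\|\sum_{k<i}p_k\mathcal{A}q_i\|\leq\kappa\lceil\log_2\nu\rceil$.
\end{lemma}

\begin{proof}
Group the pairs $k<i$ by the leading binary digit in which $k-1$ and $i-1$ differ. Each group gives an orthogonal direct sum of compressions of the operators in the hypothesis.
\end{proof}

Fix a frame. A \emph{partition} is an adapted sequence with $\pi(0)=0$ and $\pi(k)\in\{\pi(k-1),k\}$. Its \emph{blocks} are its level sets, so $\pi(k)$ is the first index of the block containing $k$. The blocks end at stopping times. For an input $a$, let $y_j$ be the image under $\cK$ of the restriction of $a$ to period $j$. During period $k$, put
\[ \cK_\far a=\sum_{j<\pi(k)}y_j,\qquad \cK_\near a=\sum_{\pi(k)\leq j\leq k}y_j,\qquad \sE^\pi_k=\sE_{\pi(k)} . \]
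By (L), $\cK=\cK_\far+\cK_\near$, and $\cK_\near$ is the direct sum of the compressions of $\cK$ to the blocks. Also by (L), replacing $a$ by $\sE^\perp a$ replaces $y_j$ by $\sE_j^\perp y_j$. Since $\sE$ is increasing, we obtain
\begin{equation}\label{split}
\sE^\pi\cK\sE^\perp=\sE^\pi\cK_\far\sE^\perp,\qquad
(\sE-\sE^\pi)\cK\sE^\perp=(\sE-\sE^\pi)\cK_\far+\sE\cK_\near\sE^\perp .
\end{equation}

\begin{lemma}\label{lem:farnear}
Let $\pi$ be a partition.
\begin{enumerate}[(a)]
\item Let $q(k)\in\{0,\dots,k\}$ be adapted. Suppose that for each $j$ the set $\{k:q(k)\leq j\leq k\}$ meets at most $\nu$ blocks, almost surely. If $a=(\sB_{k+1}-\sB_{q(k)})a$ during each period $k$, then
\[ \|\cK_\far a\|\leq h\lceil\log_2(\nu+1)\rceil\|a\|,\qquad\|\sE^\pi\cT a\|\leq2h\lceil\log_2(\nu+1)\rceil\|a\|. \]
\item Let $r(k)\in\{0,\dots,k\}$ be adapted and constant on blocks, with $\tr[\sB_{r(k)}(\sE_k-\sE_{\pi(k)})]\leq\epsilon$ for a constant $\epsilon$. If $a=\sB_{r(k)}a$ during each period $k$, then $\|\sE\cK_\near\sE^\perp a\|\leq\sqrt\epsilon\,h\|a\|$.
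\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $a=\sum_j\sD_ja$ with $\sD_j=\sB_{j+1}-\sB_j$. The $j$th piece lives on the periods $k$ with $q(k)\leq j\leq k$. Let $\tau_1\leq\dots\leq\tau_\nu$ be the end times of the blocks containing such a $k$, completed by $T$, and let $\tau_0=0$. These are stopping times, and on the $j$th piece
\[ \cK_\far=\sum_{l=1}^\nu1_{(\tau_l,T]}\cK1_{(\tau_{l-1},\tau_l]} . \]
By Lemma \ref{lem:RM}, with the intervals listed backwards, this operator has norm at most $h\lceil\log_2(\nu+1)\rceil$. By (L), the image of the $j$th piece lies in the range of $\sD_j$. So the images are pointwise orthogonal, and the first bound follows.

The same argument applies to $\sE a$ with $\sD_j=\sE_j-\sE_{j-1}$. Indeed $\sD_j\leq\sB_j$, so $\sD_j\sE_ka$ vanishes during period $k$ unless $q(k)<j\leq k$. Now use \eqref{split} and $\sE^\perp a=a-\sE a$.

(b) We may assume that $a$ is supported on the $l$th block, for a fixed $l$. Put $\sD_i=\sE_i-\sE_{i-1}$. Let $\phi_i=\tr[\sB_{r(i)}\sD_i]$ if $i-1$ and $i$ both belong to this block, and $\phi_i=0$ otherwise. Then $\phi$ is adapted and $\sum_i\phi_i\leq\epsilon$. During a period $k$ of the block,
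\[ \sE\cK_\near\sE^\perp a=\sum_{j\leq k}(\sE_k-\sE_j)y_j=\sum_{\pi(k)<i\leq k}\sD_i\sB_{r(i)}\cK(a1_{[0,\sigma_i]}). \]
The terms of the last sum are orthogonal, and $\|\sD_i\sB_{r(i)}\|^2\leq\phi_i$. Let $\xi$ be the state with input $a$. Let $\tau_\lambda=\sigma_i$ for the first $i$ with $\phi_1+\dots+\phi_i>\lambda$, and $\tau_\lambda=T$ if there is none. By \eqref{gram} and \eqref{rhoh},
\[ \|\sE\cK_\near\sE^\perp a\|^2\leq\E\sum_i\phi_i|M^{1/2}\xi|^2(\sigma_i)\leq\int_0^\epsilon\E|M^{1/2}\xi|^2(\tau_\lambda)\dd\lambda\leq\epsilon h^2\|a\|^2.\qedhere \]
\end{proof}

We now build a hierarchy of partitions whose size does not depend on $p$. For $j\leq k$, put $\sG(j,k)=\sE_k^\perp\sB_j\sE_k^\perp$. Then $0\leq\sG(j,k)\leq\sB_k-\sE_k$. This matrix increases with $j$, and its trace decreases with $k$. Given $\epsilon\in(0,1)$, set
\[ \nu=\lfloor n/\epsilon\rfloor+1,\qquad \bar m=\lceil n\log(1+1/\epsilon)\rceil . \]

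\begin{lemma}\label{lem:tree}
There are partitions $r_m,\pi_m$ and adapted sequences $q_m$, $m\geq0$, with $q_0=r_0=\pi_0=0$, such that for all $m$ and $k$:
\begin{enumerate}[(a)]
\item $q_m\leq r_m\leq q_{m+1}$ and $r_m\leq\pi_m\leq r_{m+1}$, and $r_m$ is constant on the blocks of $\pi_m$;
\item $r_m(k)=k$ if $m\geq\bar m$;
\item $\tr[\sB_{r_m(k)}(\sE_k-\sE_{\pi_m(k)})]\leq\epsilon$;
\item $\sG(q_{m+1}(k),k)\leq3\big(\sG(r_m(k),k)+\epsilon I\big)$;
\item for each $j$, the set $\{k:q_m(k)\leq j\leq k\}$ meets at most $3\nu^2$ blocks of $\pi_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu(j,k)=\log\det(I+\sG(j,k)/\epsilon)$. By \eqref{frame}, $0\leq\mu\leq\bar m$. For $m\geq1$, start from $r_m(0)=\pi_m(0)=0$ and proceed recursively.
\begin{itemize}
\item Put $r_m(k)=k$ if $\pi_{m-1}(k)=k$ or if
\begin{equation}\label{rule}
\mu(r_m(k-1),k)\leq\mu(r_{m-1}(k),k)+1 .
\end{equation}
Otherwise put $r_m(k)=r_m(k-1)$. We call the blocks of $r_m$ the $m$-\emph{phases}.
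\item Obtain $\pi_m$ by cutting each $m$-phase into the maximal runs on which $\lfloor\tr\sG(r_m(k),k)/\epsilon\rfloor$ is constant. Each $m$-phase has at most $\nu$ runs.
\item If $r_m(k)>\pi_{m-1}(k)$, let $q_m(k)$ be the first index of the $m$-phase preceding that of $k$. Otherwise let $q_m(k)=r_{m-1}(k)$.
\end{itemize}
These sequences are adapted, and (a) and (c) hold by construction.

If $r_m(k)<k$, then $r_i(k)<k$ for $1\leq i\leq m$, and \eqref{rule} fails at each of these levels. Adding the inequalities gives $\mu(r_m(k),k)>m$. This proves (b).

Statement (d) is trivial if $q_{m+1}(k)=r_m(k)$. Otherwise, the phase starting at $k_0=r_{m+1}(k)$ was started by \eqref{rule}, and $r_m(k_0)=r_m(k)$. The matrices
\[ \sG(q_{m+1}(k),k_0)+\epsilon I\ \geq\ \sG(r_m(k),k_0)+\epsilon I \]
then have determinants with ratio at most $e$. Their relative eigenvalues are all at least $1$, and hence all at most $e<3$. Multiplying the resulting inequality on both sides by $\sE_k^\perp\leq\sE_{k_0}^\perp$ gives (d).

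For (v), let $m\geq1$ and $q_m(k)\leq j\leq k$. If $r_m(k)>\pi_{m-1}(k)$, then $k$ lies in the $m$-phase of $j$ or in the next one. This accounts for at most $2\nu$ blocks. Otherwise, $k$ lies in the first $m$-phase of a block of $\pi_{m-1}$, and that block lies in the $(m-1)$-phase of $j$. This accounts for at most $\nu^2$ blocks.
\end{proof}

\begin{theorem}[Stochastic Nehari theorem]\label{thm:upper}
There is an absolute constant $C$ such that every game satisfying Assumptions \ref{a1} and \ref{a2} has
\[ h\leq\rho\leq C\log(n+1)\,h . \]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:red} and \ref{lem:frame}, it suffices to bound $\|\cT\|$ for a frame. This norm is finite. During period $k$, put
\[ \chi_m=\sB_{q_{m+1}(k)}-\sB_{q_m(k)}\quad(0\leq m\leq\bar m),\qquad\chi_{\bar m+1}=\sB_{k+1}-\sB_k . \]
Write $\sE^{(m)}=\sE^{\pi_m}$, with $\sE^{(m)}=0$ for $m<0$, and let $\Delta_m=\sE^{(m)}-\sE^{(m-1)}$. By Lemma \ref{lem:tree}(a) and (b), the $\chi_m$ are mutually orthogonal projections with sum $\sB^+$. The $\Delta_m$ are mutually orthogonal projections with sum $\sE=\sE^{(\bar m)}$. Thus
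\begin{equation}\label{three}
\cT=\sum_{i\leq m-2}\Delta_i\cT\chi_m+\sum_m(\Delta_{m-1}+\Delta_m)\cT\chi_m+\sum_{m<\bar m}(\sE-\sE^{(m)})\cT\chi_m .
\end{equation}
Let $\lambda=\lceil\log_2(3\nu^2+1)\rceil$.

\textbf{Step 1.} Since $q_{i+2}\geq\pi_i$, we may apply Lemma \ref{lem:farnear}(a) with $\pi=q=\pi_i$ and a single block. It gives $\|\sE^{(i)}\cT\sum_{m\geq i+2}\chi_m\|\leq2h$ for every $i$. By Lemma \ref{lem:RM}, the first sum in \eqref{three} has norm at most $2h\lceil\log_2(\bar m+2)\rceil$.

\textbf{Step 2.} Lemmas \ref{lem:farnear}(a) and \ref{lem:tree}(e) give $\|\sE^{(m)}\cT\chi_m\|\leq2h\lambda$. The second sum in \eqref{three} consists of two block diagonal operators. Its norm is therefore at most $4h\lambda$.

\textbf{Step 3.} Fix $m<\bar m$ and $a=\chi_ma$. Use the second identity in \eqref{split} with $\pi=\pi_m$.

For the far part, consider period $k$ and put $\sD=\sE_k-\sE_{\pi_m(k)}$. For $j<\pi_m(k)$, we have $\sD\leq\sE_j^\perp$ and $r_m(j)\leq r_m(k)$. By Lemma \ref{lem:tree}(c) and (d),
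\[ \|\sD\sB_{q_{m+1}(j)}\|^2=\|\sD\,\sG(q_{m+1}(j),j)\,\sD\|\leq3\big(\|\sD\sB_{r_m(k)}\sD\|+\epsilon\big)\leq6\epsilon . \]
During period $k$, $\cK_\far a$ lies in the range of the largest of these projections $\sB_{q_{m+1}(j)}$. Hence, by Lemma \ref{lem:farnear}(a),
\[ \|(\sE-\sE^{(m)})\cK_\far a\|\leq\sqrt{6\epsilon}\,h\lambda\|a\|. \]

For the near part, define during period $k$
\[ z=\big(\sG(r_m(k),k)+\epsilon I\big)^{-1}\sE_k^\perp a,\qquad a'=\sB_{r_m(k)}z . \]
Then $z$ lies in the range of $\sB_k-\sE_k$, and $\sE^\perp a=\sE^\perp a'+\epsilon z$. By Lemma \ref{lem:tree}(d), pointwise,
\[ |a'|^2+\epsilon|z|^2=z\cdot a\leq|\sB_{q_{m+1}(k)}z|\,|a|\leq\sqrt3\,\big(|a'|^2+\epsilon|z|^2\big)^{1/2}|a| . \]
So $\|a'\|\leq\sqrt3\|a\|$ and $\|\epsilon z\|\leq\sqrt{3\epsilon}\|a\|$. Apply Lemma \ref{lem:farnear}(b) to $a'$. For $\epsilon z$, note that $\sE\cK_\near\sE^\perp\sB^+$ is a direct sum of compressions of $\cT$. We obtain
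\[ \|\sE\cK_\near\sE^\perp a\|\leq\sqrt{3\epsilon}\,\big(h+\|\cT\|\big)\|a\| . \]

\textbf{Step 4.} Adding the estimates gives
\[ \|\cT\|\leq2h\lceil\log_2(\bar m+2)\rceil+4h\lambda+\bar m\sqrt{3\epsilon}\,\big(\sqrt2\,h\lambda+h+\|\cT\|\big). \]
Take $\epsilon=\epsilon_0n^{-4}$, where the absolute constant $\epsilon_0$ is so small that $\bar m\sqrt{3\epsilon}\leq1/2$ for all $n$. The term $\|\cT\|$ on the right is then absorbed. Since $\bar m$ and $\nu$ are bounded by a fixed polynomial in $n$, the theorem follows.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $n$, some game with an $n$-dimensional state, a single regime and a one-dimensional Brownian motion satisfies Assumptions \ref{a1} and \ref{a2} and has $\rho\geq C^{-1}\log(n+1)\,h>0$.
\end{theorem}

\begin{proof}
Let $p\geq1$, $r=p^4$, $q=2pr$ and $T=3p$. For $1\leq k\leq p$, let $\Xi_k$ be an $r\times q$ matrix of independent symmetric signs, realized as a function of $W(3k-1)-W(3k-2)$. The state is $X=(X^1,\dots,X^p)\in(\R^q)^p$, of dimension $2p^6$. The controls take values in $\R^r$ and $\R^q$. Let $G=0$ and
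\begin{gather*}
\dd X^j=1_{(3j-3,3j-2]}(t)\,u_2\dd t,\qquad\ell=|u_2|^2-|u_1|^2+2u_1^\top S_1X,\\
S_1(t)X=\sum_{k=1}^p1_{(3k-1,3k]}(t)\,r^{-1/2}\,\Xi_k\sum_{j\leq k}\frac{X^j}{k-j+1}.
\end{gather*}
Both assumptions hold, and $P=0$, $\Theta=0$, $L=S_1$. On $(3k-1,3k]$, the output $\cK v$ equals
\[ y_k=r^{-1/2}\,\Xi_kx_k,\qquad\text{where }x_k=\sum_{j\leq k}\frac{v_j}{k-j+1},\quad v_j=\int_{3j-3}^{3j-2}v\dd t . \]

\textbf{Step 1: $h\leq4$.} Given $\cF_{3k-2}$, the variable $|y_k|^2$ has mean $|x_k|^2$ and variance at most $2|x_k|^4/r$. Since $\sum_k|x_k|^2\leq p^2\sum_j|v_j|^2$, we have
\[ \E\sum_k\big||y_k|^2-|x_k|^2\big|\leq\sqrt2\,\|v\|^2 . \]
Suppose that $v$ vanishes after $\tau$, and let $\kappa=\lceil\tau/3\rceil$. Then $v_j=0$ for $j>\kappa$. Hilbert's inequality gives, pathwise, $\sum_{k\geq\kappa}|x_k|^2\leq\pi^2\sum_j|v_j|^2$. Therefore
\[ \|1_{(\tau,T]}\cK v\|^2\leq\E\sum_{k\geq\kappa}|y_k|^2\leq(\pi^2+\sqrt2)\|v\|^2 . \]

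\textbf{Step 2: $\rho\geq\frac14\log(p+1)$.} Take $H=\R^q$ and write tensors as matrices whose rows lie in $H$. Let $\sF_k$ project onto the span of the rows of $\Xi_1,\dots,\Xi_k$, with $\sF_0=0$. Its rank is at most $q/2$. Put
\[ a=\sum_j1_{(3j-3,3j-2]}\sF_{j-1}^\perp,\qquad b=\sum_kb_k,\qquad b_k=1_{(3k-1,3k]}\,r^{-1/2}\,\Xi_k . \]
Then $\|a\|^2\leq pq=\|b\|^2$.

Let $\beta$ be the linear strategy of Lemma \ref{lem:dual}, acting on columns. The process $\beta b_k$ vanishes up to time $3k-1$. Since $\sF_k$ takes finitely many values, \eqref{local} shows that the rows of $\beta b_k$ lie in the range of $\sF_k$. After time $3k-1$, the rows of $a$ are orthogonal to that range. So $\langle a,\beta b\rangle=0$. By independence and $\E[\Xi_k^\top\Xi_k]=rI$,
\[ \rho\,pq\geq\langle\cK a,b\rangle=\sum_{j\leq k\leq p}\frac{\E\tr\sF_{j-1}^\perp}{k-j+1}\geq\frac q2\sum_{k=1}^p\sum_{i=1}^k\frac1i\geq\frac{pq}4\log(p+1). \]
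Thus $\rho\geq\frac1{16}\log(p+1)\,h$, and $h>0$ by Theorem \ref{thm:upper}.

For $n\geq2$, take the largest $p$ with $2p^6\leq n$ and add idle coordinates. For $n=1$, take $\dd X=u_2\dd t$, $\ell=u_2^2-u_1^2+2u_1X$ and $G=0$. Then $M=T-t$, so $\rho\geq h>0$.
\end{proof}

\section{Application to a portfolio selection game}\label{sec:app}

Consider the unconstrained game of \cite[Section 5]{ZX}. Player $k$ holds the amount $u_k$ in stock $k$, which has excess return $b_k$ and volatility row vector $\sigma_k$. The interest rate is $r$. The wealth difference and the objective are
\begin{gather*}
\dd X=(rX+b_1u_1-b_2u_2)\dd t+(\sigma_1u_1-\sigma_2u_2)\dd W,\\
J_x=\E\Big[\int_0^T(R_2u_2^2-R_1u_1^2)\dd t-\tfrac14X(T)^2\Big].
\end{gather*}
The coefficients are bounded and may depend on both the regime and the Brownian motion.

\begin{theorem}
Suppose that $R_2$ exceeds a sufficiently large constant. Then $\rho=h$, and \eqref{strategy} achieves every level $\gamma>h$ with a scalar memory $z$. Suppose further that the coefficients are constant, $\sigma_2\neq0$ and $\sigma_1\sigma_2^\top=0$. Then some strategy is a best reply to every $u_1$ if and only if $b_1=0$.
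\end{theorem}

\begin{proof}
For $x=0$ and $u_1=0$, we have $\E X(T)^2\leq c\|u_2\|^2$ with $c$ independent of $R_2$. So Assumption \ref{a2} holds for large $R_2$, and Theorems \ref{thm:riccati} and \ref{thm:scalar} apply.

In the constant case and for large $R_2$, the equation
\[ P'=-2rP+\frac{b_2^2P^2}{R_2+|\sigma_2|^2P},\qquad P(T)=-\tfrac14, \]
has a negative solution on $[0,T]$ with positive denominator. Completing the square identifies it with the value function used in Lemma \ref{lem:P}. Since $\hR_{12}=0$, we get $L=b_1P$.

If $b_1=0$, then $\cK=0$, and $w=0$ has no regret. If $b_1\neq0$, then $M>0$ on $[0,T)$. The input $v=1$ gives a nonzero $\xi$, because $\sigma_2\neq0$. Hence $\rho=h>0$ by \eqref{rhoh}.
\end{proof}

With nonzero volatilities and large $R_1,R_2$, this example satisfies the assumptions of \cite{ZX}. Constant maps are strategies, so \cite[Lemma 3.8(a)]{ZX} would force $\rho=0$. The case $b_1\neq0$ is therefore a counterexample to that statement.

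\section{Conclusion}\label{sec:con}

For unconstrained LQ games with bounded random coefficients and a uniformly convex minimizing player, the optimal regret is characterized by an obstacle problem for the SRE. It equals the cost of a single surprise when the state is scalar. In dimension $n$, the largest possible ratio of the two levels has order $\log n$.

Two questions remain open. The first is to treat the cone constraints of \cite{ZX}, under which best replies are nonlinear and Lemma \ref{lem:red} is unavailable. The second is to treat strategies that observe only the state, and not the noise driving the coefficients.

\end{document}
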